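# Conditional Bures Metric in One Pass: Near-Optimal Rate and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Bures (CKB) metric is a transport loss for class-aware domain adaptation. Its plug-in estimator processes the whole sample jointly, and the mini-batch version used in training is biased. We study how much an algorithm must remember in order to estimate the squared population metric. For bounded data and label features of dimension at most $d$, and label regularization $\varepsilon\gtrsim n^{-1}\log^2n$, we give a one-pass estimator with $O(d)$ memory, $O(d)$ time per example and error $\tilde O(\sqrt{(d+1/\varepsilon)/n})$. When $d\le n\le\mathrm{poly}(d)$, this rate is optimal up to logarithms even with unlimited resources. We also prove a nearly matching memory bound. For every $c>0$ there is an inverse-polylogarithmic accuracy at which, for large $d$, any one-pass algorithm with $n\ge d$ i.i.d. examples and $b$ bits needs $nb\ge d^{2-c}$ in the worst case. The estimator extends to arbitrary bounded kernels at quadratic cost. For fixed labels and smooth features, it also gives nearly unbiased gradients of a smoothed population loss.

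## 1. Introduction

Many methods for Unsupervised Domain Adaptation (UDA) train a feature extractor to reduce a discrepancy between a source and a target domain. To bring label information into this discrepancy, Luo and Ren [1] introduced the CKB metric, the Bures distance between two conditional covariance operators. They derived a plug-in estimator, studied its convergence, and used it as a training loss.

The convergence theory and the training procedure concern different regimes. Convergence requires a growing sample, which costs $O(n^3)$ time with Gram matrices or $O(d^2)$ memory with covariance matrices. Training uses small batches, and the resulting bias can reverse the meaning of the loss. For example, take constant labels and source features uniform on $\{\pm e_1,\dots,\pm e_d\}$. A target with the same law has squared distance $0$, and a target collapsed to one point has squared distance $1$. At a fixed batch size and large $d$, however, the two batches are almost always orthogonal. The batch loss of the aligned target is then twice that of the collapsed one.

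In this paper, we ask whether the population metric can be estimated at the best statistical rate while looking at one example at a time. The metric depends on two matrices, their Schur complements and a matrix square root. We show that a constant number of feature vectors is nevertheless enough memory, and that polynomially less is not. The contributions are as follows.

- **A one-pass estimator.** For bounded explicit features, the squared regularized CKB metric is estimated with memory and per-example time linear in the dimension (Theorem 1). The rate is minimax up to logarithms for $d\le n\le\mathrm{poly}(d)$ (Proposition 2). No Gaussianity or eigenvalue lower bound is assumed.
- **A memory lower bound.** At a suitable inverse-polylogarithmic accuracy, one pass over $n\ge d$ examples with $b$ bits requires $nb\ge d^{2-c}$ (Theorem 2). Our estimator achieves $nb=\tilde O(d^2)$, so the exponent is sharp.
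- **Population gradients.** For fixed labels and features with bounded Jacobian, a smoothed CKB loss has stochastic gradients with arbitrarily small bias and polylogarithmic second moment (Theorem 3).

With constant labels, the results apply to the ordinary Bures–Wasserstein distance, which is the covariance term of the Fréchet Inception Distance (FID).

## 2. Related Work

**Estimation of Bures Metrics.** CKB combines the kernel Bures metric [2] with conditional covariance operators [3]. Finite-sample bounds for plug-in Bures distances appear in [5, 6], and mini-batch transport losses are studied in [9]. Diagonal covariances reduce the problem to Hellinger estimation, whose minimax rate is due to Han *et al.* [8]. Chen *et al.* [7] give a sample-optimal FID estimator for Gaussian data and a known reference. Their guarantee is finer than ours on that model, but their estimator stores and multiplies $d\times d$ matrices.

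**Fast Spectral Computation.** Linear solvers and random probes approximate the nuclear norm of a stored matrix [10], in nearly linear time for dense inputs [11]. Lanczos quadrature has been applied to the Gaussian Wasserstein distance [12]. These methods access the data repeatedly. Our estimator uses several classical tools: the integral formula for the geometric mean [13], random trace probes [14], iterate averaging [15], multilevel Monte Carlo [16], and stochastic forward-backward steps for saddle problems [17]. The new part is a variance analysis showing that one pass suffices for the optimal rate.

**Memory Lower Bounds.** Lower bounds for functions of singular values are known for worst-case streams and linear sketches [19, 20]. They do not cover i.i.d. streams, which can be much easier. For instance, discrete entropy can be estimated from linearly many samples with a constant number of words [24]. Memory-sample tradeoffs are known for parity learning [21], tensor PCA [22] and max-sliced Wasserstein testing [23]. We know of none for the Bures distance. Our instance hides a sign around a cycle, in the spirit of [18, 19], and its analysis uses the decay of correlations in log-concave measures [25].

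## 3. One-Pass Estimation of the CKB Metric

We first rewrite the metric through linear systems in which the data distribution enters linearly. We then define the estimator and state its convergence rate and the two lower bounds. All proofs are in the supplementary material.

### 3.1. Preliminary

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms. Unless stated otherwise, $C$ and $\lesssim$ involve absolute constants, and $\tilde O$ hides logarithmic factors.

**CKB Metric.** Let $\phi$ and $\psi$ be feature maps into separable real Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. We assume throughout that $\|\phi\|\le1$ and $\|\psi\|\le1$. For $\varepsilon\in(0,1]$, each domain has the regularized conditional covariance operator
$$R_{XX|Y}=R_{XX}-R_{XY}(R_{YY}+\varepsilon I)^{-1}R_{YX}.$$
The quantity to be estimated is
$$D_{\rm CKB}=d_B^2(R^s_{XX|Y},R^t_{XX|Y}),\qquad d_B^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_* .$$
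This is the population form of the loss in [1], where $\varepsilon=10^{-2}$. Target labels may be the pseudo-labels of a fixed classifier.

**Observations.** Let $\mathcal K_X=\mathcal H_X\oplus\mathcal H_X$ and $\mathcal K_Y=\mathcal H_Y\oplus\mathcal H_Y$, with one summand per domain. Let $P$ project $\mathcal K=\mathcal K_X\oplus\mathcal K_Y$ onto $\mathcal K_X$. To form an *observation*, choose a domain uniformly, draw two fresh examples from it, and place
$$\xi=8^{-1/2}\big(\phi(X)-\phi(X'),\ \psi(Y)-\psi(Y')\big)$$
in the summands of that domain. Then $\|\xi\|\le1$, the law of $\xi$ is symmetric, and $S=\mathbb E[\xi\otimes\xi]$ has trace at most $1$. With $\delta=\varepsilon/8$,
$$R:=S_{XX}-S_{XY}(S_{YY}+\delta)^{-1}S_{YX}=A\oplus B,$$
where $A=R^s_{XX|Y}/8$ and $B=R^t_{XX|Y}/8$. Hence $D_{\rm CKB}=8D$ with $D=d_B^2(A,B)$.

In terms of the eigenvalues $\rho_j$ of $R$, define
$$\beta(\lambda)=\sum\nolimits_j\min\{\rho_j,\sqrt{\lambda\rho_j}\}.$$
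Then $\beta\le1$, and $\beta(\lambda)^2/\lambda$ is nonincreasing. If $\dim\mathcal H_X=d$, then $\beta(\lambda)\le\sqrt{2d\lambda}$.

### 3.2. Resolvent Representation

Let $J(u,v)=(-v,u)$ on $\mathcal K_X$. For $\lambda>0$ and $\omega\ge0$, set
$$N=(\lambda I+\omega J)\oplus\delta I,\quad M=S+N,\quad r=\sqrt{\lambda^2+\omega^2},\quad \mu=\min\{\lambda,\delta\}.$$
The operator $U=rN^{-1}P$ acts as a rotation on $\mathcal K_X$. Define
$$\Delta(\lambda,\omega)=-r^{-1}\operatorname{tr}(UM^{-1}S),\qquad D_\lambda=d_B^2(A+\lambda I,B+\lambda I).$$
In infinite dimension, $D_\lambda$ is defined by continuity from finite-rank pairs (Section A).

**Proposition 1.** *We have $0\le D-D_\lambda\le4\beta(\lambda)$ and $0\le D_\lambda\le1/(4\lambda)$. For $0<a<a'$,*
$$D_a-D_{a'}=\frac2\pi\int_a^{a'}\!\int_0^\infty\Delta(\lambda,\omega)\,d\omega\,d\lambda. \tag{1}$$

The label block of $M$ performs the conditioning, and the integral over $\omega$ produces the square root. The two domains interact only through $J$, which is skew-symmetric and independent of the data.

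### 3.3. Empirical Estimation

Given $z\in\mathcal K$ and $2m$ fresh observations, we approximate $M^{-1}z$ by
$$w_0=0,\quad w_j=(I+N)^{-1}\big(w_{j-1}-\langle\xi_j,w_{j-1}\rangle\xi_j+z\big),\quad \bar w=\frac1m\sum_{j=m+1}^{2m}w_j. \tag{2}$$
Applying $(I+N)^{-1}$ only takes linear combinations of the two halves of a vector.

Let $n$ be the number of observations. Put $\Theta=\log n$, $a_0=108\,n^{-1}\log^2n$ and $\ell_*=\lceil2\log_2n\rceil$. The *levels* are $a=2^\ell a_0$ for $0\le\ell<\ell_*$. At level $a$, let $m=\lceil8\log n/\min\{a,\delta\}\rceil$. An *episode* has three steps.

1. Draw $\lambda$ uniformly from $[a,2a]$ and $\theta$ uniformly from $[0,\Theta]$. Set $\omega=\lambda\sinh\theta$.
2. Accumulate $z=m^{-1/2}\sum_{i=1}^m\xi_i'$ from $m$ fresh observations.
3. Run (2) and return $V=-\frac2\pi a\Theta\langle z,U\bar w\rangle$.

At each level, run $\lfloor n/(3m\ell_*)\rfloor$ episodes and average their outputs. The estimator $\hat D_{\rm CKB}$ is $8$ times the sum of these averages.

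### 3.4. Convergence Analysis

**Theorem 1.** *Let $\|\phi\|,\|\psi\|\le1$, $n\ge3$ and $n\varepsilon\ge10^3\log^2n$. For all source and target distributions,*
$$\big(\mathbb E|\hat D_{\rm CKB}-D_{\rm CKB}|^2\big)^{1/2}\le C(\log n)^{5/2}\Big(\beta(1/n)+\frac1{\sqrt{n\varepsilon}}\Big).$$
*If $\phi$ and $\psi$ are explicit vectors of dimension at most $d$, the error is at most $C(\log n)^{5/2}\sqrt{(d+1/\varepsilon)/n}$. In this case the estimator makes one pass, stores $O(d)$ numbers, and uses $O(d)$ operations per observation.*

The estimator does not need to know the spectrum. If $\operatorname{tr}R^{1/2}<\infty$, its error is $\tilde O((n\varepsilon)^{-1/2})$ even in infinite dimension. Both terms of the finite-dimensional rate are necessary, the first by a result of [8].

**Proposition 2.** *Fix $\nu>1$. Let $d$ be sufficiently large, $d\le n\le d^\nu$ and $n\varepsilon\ge1$. Take linear kernels on the unit ball of $\mathbb R^d$ and on $[-1,1]$. Every estimator of $D_{\rm CKB}$ from $n$ examples per domain has worst-case root mean squared error at least*
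$$c_\nu\Big(\sqrt{d/(n\log n)}+1/\sqrt{n\varepsilon}\Big),\qquad c_\nu>0.$$

### 3.5. Memory Lower Bound

A *one-pass $b$-bit algorithm* has at most $2^b$ states, with $b\ge1$. At each of $n$ steps it sees one fresh example from each domain and moves to a new state. The transition may depend on time and may use fresh randomness and unlimited computation. The output depends on the last state.

**Theorem 2.** *For every $c\in(0,1)$ there are $K$ and $d_0$ such that the following holds for $n\ge d\ge d_0$. Take the linear kernel and constant labels. Suppose that a one-pass $b$-bit algorithm estimates $D_{\rm CKB}$ within $(\log d)^{-K}$, with probability at least $2/3$, for every pair of distributions on the unit ball of $\mathbb R^d$. Then*
$$nb\ge d^{2-c}.$$
*This holds even if the target is one fixed, known distribution.*

For fixed $\varepsilon$, Theorem 1 reaches this accuracy with $n=\tilde O(d)$ and $b=\tilde O(d)$ (see Section 4.2). The exponent $2$ is therefore optimal. Moreover, any one-pass method that matches the rate of Theorem 1 up to logarithms, at all sample sizes, needs $d^{1-o(1)}$ bits.

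## 4. Unsupervised Domain Adaptation

### 4.1. Gradients of the Population Loss

Let $\phi=\phi_\vartheta$ depend on network parameters, with labels and pseudo-labels held fixed, as they are in the CKB gradient of [1]. For $\lambda\in(0,1]$, consider the loss $\mathcal L(\vartheta)=8D_\lambda$. By Proposition 1, it lies within $32\sqrt{2d\lambda}$ of $D_{\rm CKB}$ for every $\vartheta$.

Fix a tolerance $\eta\in(0,1]$. Put $\ell=\log(1/(\mu\eta))$ and $m=\lceil8\ell/\mu\rceil$, and now define $\Theta$ by $\lambda\sinh\Theta=1/\eta$. Draw one observation $\xi$, with Jacobian $\dot\xi$ in $\vartheta$, and run (2) twice with $z=\xi$. The first run uses $\omega=\lambda\sinh\theta$ with $\theta$ uniform on $[0,\Theta]$. The second uses $\omega=1/\eta$, and its quantities are marked by $\circ$. Define
$$\hat g=16\,\dot\xi^*\Big(N_\circ P\bar w_\circ-\frac2\pi\Theta\,rP\bar w\Big).$$

**Theorem 3.** *Let the features be finite-dimensional with norm at most $1$. Let $\phi_\vartheta$ be continuously differentiable with Jacobian of operator norm at most $G$. Then*
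$$\|\mathbb E\hat g-\nabla\mathcal L\|\le CG\eta,\qquad \mathbb E\|\hat g\|^2\le CG^2\ell^2 .$$

One gradient uses $O(\ell/\mu)$ forward evaluations, each discarded after use. Only two examples are back-propagated.

### 4.2. Implementation Details

An episode keeps $z$, $w_j$, the running average and the current observation. The update (2) is a contraction in $w$. All quantities in Section 3.3, and their Lipschitz constants in $\lambda,\theta,z,w$, are bounded by a polynomial in $n$. Rounding every stored number to $O(\log(nd))$ bits therefore changes the output by at most $1/n$.

For implicit feature maps, each component of each stored vector is a linear combination of the features seen in the current episode. Storing the coefficients gives an implementation with $O(n)$ stored examples and scalars, and $O(n^2)$ kernel evaluations and operations in total.

## 5. Conclusion

For bounded explicit features, the squared regularized CKB metric can be estimated in one pass, in linear memory, at a nearly optimal rate. At inverse-polylogarithmic accuracy, the product of sample size and memory is also nearly optimal. The results are theoretical and concern additive error. We have not optimized the logarithms, and we do not address when a small CKB value implies a small target risk.

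## Supplementary Material

### A. Proof of Proposition 1

Let $L=[\,I,\ -S_{XY}(S_{YY}+\delta)^{-1}]:\mathcal K\to\mathcal K_X$. Block inversion and the identity $M^{-1}-N^{-1}=-M^{-1}SN^{-1}$ give
$$PM^{-1}=(R+\lambda+\omega J)^{-1}L,\qquad \Delta=\operatorname{tr}\big[(R+\lambda+\omega J)^{-1}-(\lambda+\omega J)^{-1}\big]. \tag{3}$$

**Lemma 1.** *We have*
$$\|M^{-1}\|\le\tfrac1\mu,\quad \|M^{-1}S^{1/2}\|^2\le\tfrac1{4\mu},\quad \|PM^{-1}S^{1/2}\|^2\le\tfrac1{4\lambda},\quad \|PM^{-1}S^{1/2}\|_2\le\tfrac1r .$$
*Moreover, $|\Delta|\le r^{-2}$ and $\lambda r|\Delta|\le\beta(\lambda)$.*

*Proof.* Since $J$ is skew-symmetric,
$$\langle w,Mw\rangle=\|S^{1/2}w\|^2+\lambda\|Pw\|^2+\delta\|(I-P)w\|^2 .$$
This gives invertibility and the first bound. For $w=M^{-1}S^{1/2}x$, the left side is $\langle S^{1/2}w,x\rangle\le\|S^{1/2}w\|^2+\|x\|^2/4$, which gives the next two.

We also have $\|S^{1/2}w\|^2\le\langle S^{1/2}w,x\rangle$, so $x\mapsto x-S^{1/2}w$ is a contraction. Since $Pw=N^{-1}PS^{1/2}(x-S^{1/2}w)$ and $\|S^{1/2}\|_2\le1$, the fourth bound follows. It implies $|\Delta|\le r^{-2}$.

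By (3), $r|\Delta|\le\|(R+\lambda+\omega J)^{-1}R\|_*$. Apply the first two bounds with $R$ in place of $S$ and no label block. The $j$th eigenvector of $R$ then contributes at most $\min\{\rho_j/\lambda,\sqrt{\rho_j/\lambda}\}$ to this nuclear norm. ∎

**The integral formula.** Suppose first that $\mathcal H_X$ is finite-dimensional. Write $A_\lambda=A+\lambda$ and $B_\lambda=B+\lambda$. The source diagonal block of $(R+\lambda+\omega J)^{-1}$ is $(A_\lambda+\omega^2B_\lambda^{-1})^{-1}$, and
$$\frac2\pi\int_0^\infty(A_\lambda+\omega^2B_\lambda^{-1})^{-1}d\omega=B_\lambda^{1/2}\big(B_\lambda^{1/2}A_\lambda B_\lambda^{1/2}\big)^{-1/2}B_\lambda^{1/2}=:T. \tag{4}$$
Here $T$ is the unique positive solution of $TA_\lambda T=B_\lambda$, so the target block integrates to $T^{-1}$. Put $\mathbf T=T\oplus T^{-1}$. Differentiating $\operatorname{tr}(B_\lambda^{1/2}A_\lambda B_\lambda^{1/2})^{1/2}$ in $A$, and symmetrically in $B$, gives
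$$dD_\lambda=\operatorname{tr}[(I-\mathbf T)\,dR]. \tag{5}$$
Thus $-\partial_\lambda D_\lambda=\operatorname{tr}(T+T^{-1}-2I)\ge0$. By (3) and (4), this equals $\frac2\pi\int_0^\infty\Delta\,d\omega$. We obtain (1) and $D_\lambda\le D$. Also,
$$D_\lambda\le\|A_\lambda^{1/2}-B_\lambda^{1/2}\|_2^2\le(\|A\|_2+\|B\|_2)^2/(4\lambda)\le1/(4\lambda).$$

**The smoothing error.** Split $\beta(\lambda)=\beta_>+\beta_\le$ according to whether $\rho_j>\lambda$. Let $E$ project onto the span of all eigenvectors of $A$ or $B$ with eigenvalue above $\lambda$. Let $D'$ and $D'_\lambda$ correspond to the pair $A'=EAE$, $B'=EBE$.

Since $d_B$ is a Wasserstein distance between Gaussians [4], projection contracts it, so $D'_\lambda\le D_\lambda$. Next, $\operatorname{tr}[(I-E)(A+B)]\le\beta_\le$, and hence $\|A^{1/2}(I-E)B^{1/2}\|_*\le\beta_\le/2$. This gives $D\le D'+2\beta_\le$.

On the range of $E$, apply the nuclear-norm triangle inequality to the four blocks of $[A'^{1/2},\sqrt\lambda I]^*[B'^{1/2},\sqrt\lambda I]$. It yields
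$$D'-D'_\lambda\le2\sqrt\lambda\,(\operatorname{tr}A'^{1/2}+\operatorname{tr}B'^{1/2})\le4\beta_> .$$
For the last step, the ordered eigenvalues of $A'$ are at most those of $A$, and its rank is at most $\#\{j:\rho_j>\lambda\}$. Thus $\sqrt\lambda\operatorname{tr}A'^{1/2}\le\beta_>$, and likewise for $B'$. Combining the three inequalities gives $D-D_\lambda\le4\beta(\lambda)$.

**Infinite dimension.** For a finite-rank pair, compute $D_\lambda$ in any finite-dimensional subspace containing both ranges. By (4), $\|\mathbf T\|\le\sqrt{1+1/\lambda}$. By (5), $D_\lambda$ is then Lipschitz in the nuclear norm and extends to trace-class pairs. Under spectral truncation, $D$, $D_\lambda$ and $\Delta$ converge, $\beta$ does not increase, and $|\Delta|\le r^{-2}$. All claims pass to the limit. ∎

### B. Proof of Theorem 1

Write $Q=(I+N)^{-1}$ and $S_j=\xi_j\otimes\xi_j$. In (2), write $w_j=W_jz$ and $\bar w=\bar Wz$. Since $\|Q\|\le(1+\mu)^{-1}$, we have $\|W_j\|\le1/\mu$. With $\Pi=Q(I-S)$, induction gives $\mathbb EW_j=(I-\Pi^j)M^{-1}$, so
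$$\|\mathbb E\bar W-M^{-1}\|\le\mu^{-1}e^{-\mu m/2}. \tag{6}$$
Let $\alpha_i=m^{-1}\mathbf 1\{m<i\le2m\}$ and $\Lambda_j=\sum_{i\ge j}\alpha_i\Pi^{i-j}Q$. Unrolling the recursion gives the martingale decomposition
$$\bar W-\mathbb E\bar W=\sum_{j=1}^{2m}\Lambda_j(S-S_j)W_{j-1}. \tag{7}$$

**Lemma 2.**

(a) *For $x\in\mathcal K$, $\ \mathbb E\|S^{1/2}W_j^*x\|^2\le9\|x\|^2/(4\mu)$.*

(b) *For $x\in\mathcal K_X$, $\ \sum_j\|S^{1/2}\Lambda_j^*x\|^2\le\|x\|^2/(4\lambda m)$.*

(c) $\sum_j\|P\Lambda_jS^{1/2}\|_2^2\le32/(mr^2)$.

*Proof.* (a) We have $W_j^*x=\sum_{i=1}^jp_i$, where $p_j=Q^*x$ and $p_{i-1}=Q^*(I-S_i)p_i$. Multiplying by $I+N^*$ and summing gives
$$M^*W_j^*x=x-(I-S)p_1+\sum_{i=2}^j(S-S_i)p_i .$$
The last sum is a martingale in decreasing $i$. Since $S_i^2+(I-S_i)^2\preceq I$, we have $\|S_ip_i\|^2\le\|p_i\|^2-\|p_{i-1}\|^2$. The martingale therefore has second moment at most $\|x\|^2$, and $\mathbb E\|M^*W_j^*x\|^2\le9\|x\|^2$. Now apply the second bound of Lemma 1.

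(b) Consider any solution of
$$(I+N^*)p_j=(I-S)p_{j+1}+f_j\quad(1\le j\le2m),\qquad p_{2m+1}=0. \tag{8}$$
Take inner products with $p_j$ and sum. Since $I-S\succeq0$, we have $\sum\langle p_j,(I-S)p_{j+1}\rangle\le\sum\langle p_j,(I-S)p_j\rangle$. Hence
$$\sum\nolimits_j\big(\|S^{1/2}p_j\|^2+\lambda\|Pp_j\|^2\big)\le\sum\nolimits_j\langle p_j,f_j\rangle. \tag{9}$$
The sequence $p_j=\Lambda_j^*x$ solves (8) with $f_j=\alpha_jx$. The claim follows from $\langle p_j,f_j\rangle\le\lambda\|Pp_j\|^2+\alpha_j^2\|x\|^2/(4\lambda)$.

(c) For $x\in\mathcal K_X$, put $y=(N^*)^{-1}x$. Then $\Lambda_j^*x-\alpha_jy$ solves (8) with
$$f_j=(\alpha_{j+1}-\alpha_j)y-\alpha_{j+1}Sy .$$
So $\Lambda_j^*x$ is a sum of four sequences: $\alpha_jy$, the response to $-\alpha_{j+1}Sy$, and the responses to two impulses $\pm y/m$.

The first two satisfy $\sum_j\|S^{1/2}p_j\|^2\le\|S^{1/2}y\|^2/m$, the second by (9). Each of the other two has at most $2m$ terms, of the form $F_jy/m$ with $\|F_j\|\le1$. For any contraction $F$, the sum of $\|S^{1/2}Fy\|^2$ over an orthonormal basis of $x\in\mathcal K_X$ is at most $r^{-2}$. Each sequence thus contributes at most $2/(mr^2)$, and the triangle inequality proves (c). ∎

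**One episode.** Expanding the fourth moment of a sum of independent centered vectors gives, for bounded $F$,
$$\mathbb E\langle z,Fz\rangle^2\le(\operatorname{tr}FS)^2+2\|S^{1/2}FS^{1/2}\|_2^2+m^{-1}\|FS^{1/2}\|_2^2 . \tag{10}$$
For rank-one $F$, this implies
$$\mathbb E\langle u,z\rangle^2\langle u',z\rangle^2\le\big(3\|S^{1/2}u\|^2+\|u\|^2/m\big)\|S^{1/2}u'\|^2 . \tag{11}$$

Condition on $\lambda$ and $\omega$, and note that $m\mu\ge1$. Split $\bar W$ into $M^{-1}$, the bias (6) and the martingale (7). Lemma 1 and (10) give
$$\lambda^2\,\mathbb E\langle z,UM^{-1}z\rangle^2\le\beta(\lambda)^2+2\min\{\lambda/4,1\}+1/m,$$
where $1/m\le\mu\le\min\{\lambda,1\}$. The bias (6) is at most $n^{-3}$, while $\lambda\le n^2$ and $\mathbb E\|z\|^4\le4$. Its corresponding contribution is at most $4n^{-2}$.

For the martingale, orthogonality gives
$$\mathbb E\langle z,U(\bar W-\mathbb E\bar W)z\rangle^2\le\sum\nolimits_j\mathbb E\langle W_{j-1}^*\xi_j,z\rangle^2\langle U\Lambda_j\xi_j,z\rangle^2 .$$
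The variables $z$, $W_{j-1}$ and $\xi_j$ are independent. Integrate over $z$ by (11), then over $W_{j-1}$ by Lemma 2(a) and $\|W_{j-1}\|\le1/\mu$. The sum is at most
$$\frac8\mu\sum\nolimits_j\|S^{1/2}U\Lambda_jS^{1/2}\|_2^2\le\frac8{\mu m}\min\Big\{\frac1{4\lambda},\frac{32}{\lambda^2}\Big\}.$$
Here we applied Lemma 2(b) to the columns of $U^*S^{1/2}$, and Lemma 2(c). Altogether,
$$\mathbb EV^2\lesssim\Theta^2\big(\beta(a)^2+\min\{a,1\}\big). \tag{12}$$

**Variance.** The hypothesis gives $\delta\ge a_0$ and $3m\ell_*\le n$. Level $a$ therefore has at least $n\min\{a,\delta\}/(216\log^2n)$ episodes. By (12), its average has variance at most
$$C\log^4n\;\frac{\beta(a)^2+\min\{a,1\}}{n\min\{a,\delta\}} .$$
For $a\le\delta$, the fraction is at most $\beta(1/n)^2+1/n$, because $\beta(a)^2/a$ is nonincreasing. For $a>\delta$, it is at most $2/(n\delta)$. Summing over the $O(\log n)$ independent levels gives the required variance.

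**Bias.** We have $\mathbb E\langle z,UM^{-1}z\rangle=-r\Delta$ and $d\omega=r\,d\theta$. By (1), $\mathbb E\hat D_{\rm CKB}/8$ equals $D_{a_0}-D_{2^{\ell_*}a_0}$ up to two errors. The error from (6) is $O(n^{-1}\log n)$. Since $|\Delta|\le\omega^{-2}$, omitting $\omega>\lambda\sinh\Theta$ costs at most $\ell_*/\sinh\Theta=O(n^{-1}\log n)$.

Finally, Proposition 1 gives $D_{2^{\ell_*}a_0}\le1/n$ and $D-D_{a_0}\le4\beta(a_0)\lesssim\beta(1/n)\log n$. The resource bounds follow from (2). ∎

### C. Proof of Proposition 2

For $d\le n\le d^\nu$, Han *et al.* [8] show that estimating $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$ from $n$ draws of each of two distributions on $d$ points has minimax mean squared error of order at least $d/(n\log n)$. Map a draw $j$ to $\pm e_j$ with a random sign, and use a constant label. Then $D_{\rm CKB}$ is this sum, which gives the first term.

For the second, let the target be a point mass and the source feature $X$ a uniform sign. Let $Y=\sqrt\varepsilon X$ with probability $1/2$, let $Y$ be an independent sign with probability $u$, and let $Y=0$ otherwise. Then
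$$D_{\rm CKB}=1-\frac{\varepsilon}{6\varepsilon+4u}.$$
Take $u_0=\varepsilon/8$ and $u_1=u_0+\frac18\sqrt{\varepsilon/n}$. The two laws have $\chi^2$-divergence at most $1/(6n)$, and their values of $D_{\rm CKB}$ differ by at least $1/(98\sqrt{n\varepsilon})$. Le Cam's two-point bound completes the proof. ∎

### D. Proof of Theorem 2

Notation in this section is local, and constants may depend on $c$. Fix an even $k\ge2+60/c$, and put
$$p=\lfloor d/(2k)\rfloor,\qquad q=\lceil100\log p\rceil,\qquad\gamma=1/(8q).$$
Suppose that $nb<d^{2-c}$, and increase $b$ to at least $q$. For large $d$,
$$\kappa:=nb/p^2\le p^{-c/2},\qquad p\le n\le p^2,\qquad b\le\kappa p,\qquad 2n2^b\le e^b .$$
Write $[x]$ for $x$ clipped to $[-1,1]$. Indices $i$ are taken modulo $k$.

#### D.1. Reduction to a single cycle

In the *cycle problem*, the hidden vectors $v_1,\dots,v_k$ are independent $\mathcal N(0,I_p/p)$. We set $\sigma_1=\dots=\sigma_{k-1}=1$ and $\sigma_k=\sigma\in\{\pm1\}$. A sequence of edges $i_1,\dots,i_n$ is fixed. At time $t$, with $i=i_t$, the algorithm sees $(g,h)\in\mathbb R^p\times\mathbb R^p$ with density
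$$1+[\gamma\sigma_i\langle g,v_i\rangle\langle h,v_{i+1}\rangle] \tag{13}$$
relative to the standard Gaussian law. The *transcript* is the sequence of all its states.

**Lemma 3.** *The laws of the transcript for $\sigma=1$ and $\sigma=-1$ are at total variation distance $O(p^{-3})$.*

We first deduce the theorem. For each $i$, draw $p$ Haar-random orthonormal vectors in $\mathbb R^{2p-1}$. Give them independent lengths distributed as $\|\mathcal N(0,I_p/p)\|$, and call the results $v_{i1},\dots,v_{ip}$. Choose signs $\sigma_{ij}$, equal to $1$ unless $i=k$.

To draw a source example, choose $i$ uniformly and draw $(g,h)$ with density
$$\prod\nolimits_{j=1}^p\big(1+[\gamma\sigma_{ij}\langle g,v_{ij}\rangle\langle h,v_{i+1,j}\rangle]\big)$$
relative to the standard Gaussian law. Place $g/\sqrt{8p}$ and $h/\sqrt{8p}$ in blocks $i$ and $i+1$ of $\mathbb R^{d'}$, where $d'=k(2p-1)\le d$. Replace the vector by $0$ if its norm exceeds $1$. Each of $g$ and $h$ is marginally standard Gaussian, so this has probability $e^{-\Omega(p)}$. The target is uniform on the signed basis vectors of $\mathbb R^{d'}$.

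Let $\mathcal A_\pm$ be the adjacency matrix of the $k$-cycle with one edge signed $\pm1$. Suppose that all $\sigma_{kj}$ have the same sign. With probability $1-o(1)$ over the lengths, the source covariance $\Sigma$ satisfies, in a suitable orthonormal basis and in operator norm,
$$8pk\,\Sigma=2I+\gamma\,(\mathcal A_\pm^{\oplus p}\oplus0)+O(p^{-1/3}).$$
Also $D_{\rm CKB}=\operatorname{tr}\Sigma+1-2\operatorname{tr}\Sigma^{1/2}/\sqrt{d'}$. Counting closed walks shows that $\operatorname{tr}\mathcal A_+^j-\operatorname{tr}\mathcal A_-^j$ is $0$ for $j<k$ and $4k$ for $j=k$. The $k$th Taylor coefficient of $\sqrt{2+x}$ is nonzero. Hence, in the two cases, $D_{\rm CKB}$ lies within $O(p^{-1/3})$ of two numbers that differ by $\Omega(\gamma^k)$. With $K=k+1$, the assumed algorithm distinguishes the cases with advantage $1/3-o(1)$.

Now change the signs $\sigma_{kj}$ one at a time. When changing the $j$th, condition on the edge sequence and on all $v_{ij'}$ with $j'\ne j$. Each $v_{ij}$ is then $\mathcal N(0,I/p)$ on a known $p$-dimensional subspace. The components of an example in these subspaces follow (13). The remaining components and the target example are independent of them and have known laws, so they can be simulated with fresh randomness.

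By Lemma 3, each change alters the acceptance probability by $O(p^{-3})$. The total is $O(p^{-2})$, a contradiction. It remains to prove Lemma 3.

#### D.2. What one transition reveals

**Lemma 4.** *Let $x\sim\mathcal N(0,I_p)$. Let $\mathcal G$ be generated by a variable $x'$ independent of $x$ and by a message $\mathsf s'$ with at most $2^b$ values. Let $2\le\nu\le2b$, let $\zeta\in L^{2\nu}$, and put $w=\mathbb E[\zeta x\mid\mathcal G]$. For unit vectors $e$,*
$$\|w\|_{L^\nu}\lesssim\sqrt b\,\|\zeta\|_{L^{2\nu}},\qquad\|\langle w,e\rangle\|_{L^\nu}\lesssim\sqrt\nu\,\|\zeta\|_{L^{2\nu}} .$$
*For $y\ge b$, all $v$ outside a set of $\mathcal N(0,I/p)$-measure $e^{-2y}$ satisfy*
$$\|\langle w,v\rangle\|_{L^\nu}\lesssim\sqrt{\nu y/p}\,\|\zeta\|_{L^{2\nu}} .$$

*Proof.* Let $\ell=1+\log(1/\mathbb P(\mathsf s'\mid x'))$. Then $\mathbb P(\ell>1+b+y)\le e^{-y}$, so $\|\ell\|_{L^\nu}\lesssim b$. Jensen's inequality and $\mathbb E\exp(\langle x,e\rangle^2/4)=\sqrt2$ give
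$$\|\mathbb E[xx^\top\mid\mathcal G]\|\le4\ell. \tag{14}$$
Hence $\|w\|^2\le4\ell\,\mathbb E[\zeta^2\mid\mathcal G]$, and Hölder's inequality gives the first bound. The second follows from Jensen's and Hölder's inequalities.

The seminorm $v\mapsto\|\langle w,v\rangle\|_{L^\nu}$ has mean at most $C\sqrt{\nu/p}\,\|w\|_{L^\nu}$. Its Lipschitz constant is given by the second bound. Gaussian concentration proves the last claim. ∎

Let $\mathbb P_0$ be the law under which all pairs $(g,h)$ are standard Gaussian. Fix a time $t$ and a current state $\mathsf s$. Let $\mathsf s'$ be the next state, and define
$$\Gamma=\mathbb E_0[gh^\top\mid\mathsf s'].$$
One-step expectations and $L^\nu$ norms below refer to this transition under $\mathbb P_0$. We have $\mathbb E_0\Gamma=0$. By (14), $\|\Gamma\|\le12b$ except with probability $e^{-b}$. Lemma 4 and Jensen's inequality give, for unit $e,e'$,
$$\|\mathbb E_0\Gamma\Gamma^\top\|+\|\mathbb E_0\Gamma^\top\Gamma\|\lesssim b,\qquad\mathbb E_0\exp(|e^\top\Gamma e'|/2)\le2. \tag{15}$$

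Let $\alpha=C\sqrt{qb/p}$. Let $\Omega$ be the set of $v\in\mathbb R^p$ with $\|v\|\le2$ such that, for every $(t,\mathsf s)$,
$$\big\|\mathbb E_0[\langle g,v\rangle\mid h,\mathsf s']\big\|_{L^{2q}}\le\alpha,\qquad\big\|\mathbb E_0[\langle h,v\rangle\mid g,\mathsf s']\big\|_{L^{2q}}\le\alpha .$$
This is a symmetric convex body. Lemma 4 with $\zeta=1$, and a union bound over the $n2^b$ pairs $(t,\mathsf s)$, show that its prior probability is at least $1-2e^{-b}$.

For $v\in\Omega$, we have $\Gamma^\top v=\mathbb E_0[\zeta h\mid\mathsf s']$ with $\zeta=\mathbb E_0[\langle g,v\rangle\mid h,\mathsf s']$. A second use of Lemma 4 gives
$$\|\Gamma^\top v\|_{L^q}\lesssim\alpha\sqrt b,\qquad\|\mathbb E_0\Gamma^\top vv^\top\Gamma\|\lesssim\alpha^2 . \tag{16}$$
The same holds with $\Gamma$ and $\Gamma^\top$ exchanged.

For $\mathbf v=(v_1,\dots,v_k)$, define
$$\rho=\max_{t,\mathsf s}\|v_{i_t}^\top\Gamma v_{i_t+1}\|_{L^q},\qquad\tau=C\alpha\sqrt{qb/p}=\tilde O(b/p),\qquad Y=b\,(3\rho/\tau)^2 .$$
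Apply the last part of Lemma 4 to $v_{i_t+1}$ given $v_{i_t}$, and take a union bound. This gives
$$\mathbb P(\mathbf v\in\Omega^k,\ Y>y)\le e^{-y}\qquad(y\ge b). \tag{17}$$
Call $\mathbf v$ *regular* if $\mathbf v\in\Omega^k$ and $Y\le b$.

#### D.3. A smooth approximation of the likelihood

Let $\Gamma_t$ be the value of $\Gamma$ along the transcript, and put $u_t=\gamma\sigma_{i_t}v_{i_t}^\top\Gamma_tv_{i_t+1}$. Given $\mathbf v$ and $\sigma$, the transcript has density $\prod_t\pi_t$ relative to $\mathbb P_0$. Here $\pi_t\in[0,2]$ is the conditional expectation of (13) given the transition.

Choose a $C^2$ function $\chi$ that equals $\log(1+u)$ on $[-\tau,\tau]$ and satisfies
$$|\chi'-1|\le4\tau,\qquad|\chi''|\le2$$
on $\mathbb R$. It suffices to cut off the second derivative outside $[-2\tau,2\tau]$. For $\mathbf v\in\Omega^k$, (15) gives $\mathbb E_0e^{4|u_t|}\le2$ from every state.

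Suppose that $\mathbf v$ is regular. From every state, clipping in (13) has $\mathbb P_0$-probability at most $2e^{-q}$, and $\mathbb P_0(|u_t|>\tau)\le3^{-q}$. By the Cauchy–Schwarz inequality,
$$\|\pi_t-1-u_t\|_{L^2}+\mathbb E_0|e^{\chi(u_t)}-\pi_t|\lesssim p^{-25}.$$
Telescoping over $n\le p^2$ steps yields
$$\mathbb E_0\Big|\prod\nolimits_te^{\chi(u_t)}-\prod\nolimits_t\pi_t\Big|\le p^{-20}. \tag{18}$$

For general $\mathbf v\in\Omega^k$, we use $e^{\chi(u)}\le1+u+3u^2e^{2|u|}$. It gives $\mathbb E_0\prod_te^{\chi(u_t)}\le e^{Cn\rho^2}\le e^{Y/2}$, because $n\tau^2/b=\tilde O(\kappa)$. By (17),
$$\mathbb E_{\mathbf v}\mathbb E_0\Big[\mathbf 1\{\mathbf v\in\Omega^k,\,Y>b\}\prod\nolimits_te^{\chi(u_t)}\Big]\le2e^{-b/2}. \tag{19}$$

Let $T_i=\{t:i_t=i\}$. For regular $\mathbf v$ and either sign, the following hold for all $i$ with probability $1-O(p^{-3})$ under the true law of the transcript:
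$$\Big\|\sum_{t\in T_i}\Gamma_t\Big\|\le\tilde O(p\sqrt\kappa),\qquad\sup_{\|e\|=\|e'\|=1}\sum_t|e^\top\Gamma_te'|\le Cn, \tag{20}$$
$$\Big\|\sum_{t\in T_i}\Gamma_t^\top v_iv_i^\top\Gamma_t\Big\|+\Big\|\sum_{t\in T_{i-1}}\Gamma_tv_iv_i^\top\Gamma_t^\top\Big\|\le\tilde O(p\kappa). \tag{21}$$
The thresholds are deterministic and do not depend on $\mathbf v$ or $\sigma$.

To prove these, we use the matrix Freedman inequality [27]. A $p\times p$ martingale with increments bounded by $B$, and both predictable quadratic variations bounded by $V$, has norm $O(\sqrt{V\log p}+B\log p)$ with probability $1-p^{-10}$. Since $\pi_t\le2$, one-step expectations of nonnegative quantities at most double under the true law.

- For the first bound in (20), truncate at $\|\Gamma_t\|\le12b$. By (15), each conditional mean has norm at most $C\|\pi_t-1\|_{L^2}+Ce^{-b/2}=\tilde O(b/p)$. The total drift is $\tilde O(p\kappa)$, and Freedman's inequality applies with $V\lesssim nb$ and $B\lesssim b$.
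- For the second, (15) gives $\mathbb E\exp(\frac12\sum_t|e^\top\Gamma_te'|)\le4^n$. Take a union bound over two $1/4$-nets, which have at most $9^{2p}\le9^{2n}$ pairs.
- For (21), the first bound in (16) lets us truncate the positive increments at $B\lesssim\alpha^2b$, with failure probability $O(n3^{-q})$. By the second, the sum of their conditional means has norm $O(n\alpha^2)=\tilde O(p\kappa)$. Also $V\lesssim Bn\alpha^2$ and $b\le n$, so Freedman's inequality gives (21).

Call a transcript *good* if it satisfies (20). Let $\Omega_i$ be the set of $v_i\in\Omega$ that satisfy (21). It is a symmetric convex body determined by the transcript. Define
$$Z_\sigma=\mathbf 1\{\text{good}\}\ \mathbb E_{\mathbf v}\Big[\prod\nolimits_i\mathbf 1\{v_i\in\Omega_i\}\prod\nolimits_te^{\chi(u_t)}\Big].$$
Splitting according to whether $\mathbf v$ is regular and using (17)–(21), we obtain
$$\mathbb E_0\Big|Z_\sigma-\mathbb E_{\mathbf v}\prod\nolimits_t\pi_t\Big|\lesssim p^{-3}. \tag{22}$$

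#### D.4. Decay of correlations around the cycle

Fix a good transcript, and let $H_i^\pm(v,v')=\sum_{t\in T_i}\chi(\pm\gamma v^\top\Gamma_tv')$. Its second derivative in a unit direction $(e,e')$ is
$$\gamma^2\sum_{t\in T_i}\chi''\cdot(e^\top\Gamma_tv'+v^\top\Gamma_te')^2\ \pm\ 2\gamma\sum_{t\in T_i}\chi'\cdot e^\top\Gamma_te' .$$
On $\Omega_i\times\Omega_{i+1}$, the first sum is $\tilde O(p\kappa)$ by (21). Writing $\chi'=1+O(\tau)$, the second is $\tilde O(p\sqrt\kappa)+O(\tau n)$ by (20). For large $p$, we therefore have
$$\|\nabla^2H_i^\pm\|\le\eta p,\qquad\eta=p^{-c/6}. \tag{23}$$

For $x,y\in[0,1]$, define
$$H=\sum_{i\ne k/2,\,k}H_i^++xH_k^++(1-x)H_k^-+yH_{k/2}^++(1-y)H_{k/2}^- .$$
Let $Z(x,y)$ be the prior integral of $e^H$ over $\prod_i\Omega_i$. Negating $v_1,\dots,v_{k/2}$ flips the signs of exactly the edges $k/2$ and $k$. Hence $Z(0,0)=Z(1,1)=Z_+$ and $Z(0,1)=Z(1,0)=Z_-$. It follows that
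$$2\log\frac{Z_+}{Z_-}=\int_0^1\!\!\int_0^1\operatorname{Cov}_{x,y}(f,f')\,dx\,dy, \tag{24}$$
where $f=H_k^+-H_k^-$ and $f'=H_{k/2}^+-H_{k/2}^-$. The covariance is taken under the density proportional to $e^{H-p\|\mathbf v\|^2/2}$ on $\prod_i\Omega_i$.

By (23), this density is $(p/2)$-strongly log-concave on a convex set. So are its conditionals given any of the $v_i$. By the Brascamp–Lieb inequality [26], each of these measures satisfies
$$|\operatorname{Cov}(F,F')|\le(2/p)\operatorname{Lip}(F)\operatorname{Lip}(F'). \tag{25}$$

Fold the cycle into pairs $z_j=(v_j,v_{k+1-j})$ for $1\le j\le k/2$. These form a Markov chain. The function $f$ depends only on $z_1$, and $f'$ only on $z_{k/2}$. Both have zero gradient at the origin, so (23) and $\|v_i\|\le2$ make them $p$-Lipschitz.

Put $f_j(z_j)=\mathbb E[f\mid z_j]$, so that $f_{j+1}=\mathbb E[f_j\mid z_{j+1}]$. Differentiating in a unit direction $e$ of $z_{j+1}$ gives
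$$\partial_ef_{j+1}=\operatorname{Cov}\big(f_j,\ \partial_e(H_j^++H_{k-j}^+)\ \big|\ z_{j+1}\big).$$
By (23), the second argument is $\eta p$-Lipschitz in $z_j$. Then (25) gives $\operatorname{Lip}(f_{j+1})\le2\eta\operatorname{Lip}(f_j)$. Applying (25) once more,
$$|\operatorname{Cov}(f,f')|=|\operatorname{Cov}(f_{k/2},f')|\le2p\,(2\eta)^{k/2-1}\lesssim p^{-4},$$
because $k/2-1\ge30/c$.

By (24), $|Z_+-Z_-|\lesssim p^{-4}Z_-$ on good transcripts, and both vanish on the others. Together with (22), this proves Lemma 3 and Theorem 2. ∎

### E. Proof of Theorem 3

We return to the notation of Sections 3, 4 and A. The Schur complement satisfies $dR=L\,dS\,L^*$ and $LSL^*\preceq R$. Since labels are fixed, $L\dot\xi=\dot\xi$, and $\|\dot\xi\|\le G$. By (5),
$$\nabla\mathcal L=16\,\mathbb E\big[\dot\xi^*(I-\mathbf T)L\xi\big].$$

We have $r\le2/\eta$ and $\Theta\lesssim\ell$, and the right side of (6) is at most $\mu^3\eta^4$. Replacing both runs by the exact solutions therefore changes $\mathbb E\hat g$ by $O(G\eta)$.

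By (3), $N_\circ PM_\circ^{-1}\xi=L\xi-RPM_\circ^{-1}\xi$. Lemma 1 bounds the last term by $\eta$ in $L^2$.

The vector $L\xi$ and the range of $\dot\xi$ lie in the summand of the same domain. Hence only a diagonal block of the resolvent enters $\dot\xi^*PM^{-1}\xi$. By (4) and $d\omega=r\,d\theta$, the average of $\frac2\pi\Theta r\,\dot\xi^*PM^{-1}\xi$ over $\theta$ equals $\dot\xi^*\mathbf TL\xi$, apart from the tail $\omega>1/\eta$. The diagonal blocks have norm at most $2/\omega^2$, and $\mathbb E\|L\xi\|^2\le1$. The tail thus contributes $O(G\eta)$, which proves the bias bound.

For either run, (6), (7) and Lemmas 1 and 2 give
$$r^2\,\mathbb E\|P\bar w\|^2\lesssim1+r^2\sum\nolimits_j\mathbb E\big[\|P\Lambda_j\xi_j\|^2\langle W_{j-1}^*\xi_j,\xi\rangle^2\big]\le1+\frac{72}{\mu m}\lesssim1 .$$
Therefore $\mathbb E\|\hat g\|^2\lesssim G^2(1+\Theta)^2\lesssim G^2\ell^2$. ∎
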